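\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inter}{int}

\title{The Interim Cost of Exact Minimax Regret\\ in Smooth Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Lim and Park (2026) give examples in which a minimax regret rule prescribes actions that are hard to defend once the data are seen. We show that the problem is general. We study binary treatment choice with a smooth welfare contrast in a class of identified parametric models that includes exponential families. For every regular contrast, least favorable posteriors are inconsistent at almost every state. For almost every contrast, when there are at least two parameters, every exact minimax regret rule eventually attains its global maximum regret near every state of indifference. It is therefore not locally asymptotically minimax at any such state, except the hardest ones. Exactness also buys very little. We construct a dynamically consistent rule that is locally asymptotically minimax at all interior states and whose maximum regret exceeds the minimum by a relative error smaller than any negative power of the sample size.
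\end{abstract}

\newpage

\section{Introduction}

In the theory of \citet{Wald1950}, a decision maker (DM) selects a rule before seeing the data. Since \citet{Manski2004}, the leading frequentist criterion for selecting a treatment rule has been minimax regret, and it comes in two versions. The \emph{exact} version minimizes maximum regret over the whole state space at the given sample size \citep{Stoye2009}. The \emph{local} version does so asymptotically, in a small neighborhood of each state \citep{HP2009}. Exact rules can rarely be computed, and it is tempting to regard locally optimal rules as approximations to them.

\citet{LP2026} ask whether a DM would follow an exact rule after seeing the data. Such a rule is Bayes against a least favorable prior, so they propose to inspect the corresponding posterior and the action it supports. In two problems with closed-form solutions, they find that the posterior can be far from the data and that the rule can overrule significant evidence. This leaves open whether the fault lies with the criterion or with the special problems that happen to be solvable.

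We answer this question for binary treatment choice in smooth, identified parametric models with a compact convex state space (Assumption~\ref{ass_model}). The data may be discrete or continuous. The welfare contrast between the two actions is smooth and \emph{regular}, which mainly requires a nonzero gradient wherever the DM is indifferent. None of the three main results requires solving for the minimax rule.

The first contribution concerns beliefs. For every regular contrast and every sequence of least favorable priors, the posterior is inconsistent at Lebesgue-almost every state (Theorem~\ref{thm_beliefs}). This follows from a finite-sample bound on the posterior probability of a neighborhood of the truth.

The second contribution, which is the main one, concerns actions. Some states of indifference are easier than others, because the contrast can be estimated more precisely there. A locally optimal rule has proportionally lower regret near such states. We show that, for almost every contrast in a model with at least two parameters, exact rules forgo this gain entirely: in large samples, they attain their global maximum regret near \emph{every} state of indifference (Theorem~\ref{thm_actions}). The two versions of minimax regret are thus generically incompatible, unless all states of indifference are equally hard. For these contrasts, wherever the standard error is at most one fifth of its largest value over the states of indifference, exact rules overrule evidence that is significant in a one-sided 5\% test. In the scalar normal model we find the limiting rule explicitly, provided the hardest state is unique (Proposition~\ref{prop_scalar}).

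The third contribution is to show that these defects can be removed at almost no ex ante cost. We construct a Bayes rule, hence a dynamically consistent one, that has a consistent posterior and is locally optimal at every interior state (Theorem~\ref{thm_repair}). With $n$ observations, its maximum regret is within a factor $1+2\varepsilon_n$ of the exact minimum. Here $\varepsilon_n$ is any vanishing sequence with $\log(1/\varepsilon_n)=o(\sqrt n)$.

\subsection{Related Literature}

Exact minimax regret rules have been derived in problems with special structure \citep[e.g.,][]{Stoye2009,Tetenov2012,Yata2021}. Local optimality goes back to \citet{Hajek1972} and was developed for treatment choice by \citet{HP2009}; see \citet{Joo2025} for several treatments. We study the local performance of the exact rule.

That minimax procedures can neglect easy states is an old concern \citep[Chapter~5]{Berger1985}. The classical instance is the constant-risk binomial estimator of \citet{HL1950}. In treatment choice, the closest results are the example that concludes \citet{Stoye2009} and Propositions~2 and~3 of \citet{LP2026}, which restrict the supports of all least favorable priors in two solved models. \citet{CLL2026} find slow learning by a minimax regret forecaster who faces a binary state and signals of unknown precision. We know of no earlier result that covers generic payoffs in a general class of models.

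As-if decisions are due to \citet{Manski2021}; see also \citet{AC2025}. The rule in Theorem~\ref{thm_repair} is a restricted Bayes rule in the sense of \citet{HL1952}, and its ex ante guarantee follows from their argument. What is new is that an almost exponentially small weight on a smooth prior suffices for local optimality. Our proofs borrow the twist condition and semiconcave potentials from optimal transport \citep{Villani2009}, exponential weights from \citet{Agmon1982}, and a conditioning step that resembles the isolation lemma of \citet{MVV1987}.

Section~\ref{sec_model} sets out the model. Sections~\ref{sec_beliefs} and~\ref{sec_actions} treat beliefs and actions, and Section~\ref{sec_scalar} solves the scalar normal model. Section~\ref{sec_repair} constructs the dynamically consistent rule, and Section~\ref{sec_conclusion} closes with open questions. Proofs are collected in the appendix.

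\section{Model}\label{sec_model}

\subsection{Preliminaries}

The state space $\Theta\subset\R^d$ is compact and convex with nonempty interior, and $B(\theta,r)$ is the closed ball of radius $r$ about $\theta$. The data $z=(x_1,\dots,x_n)$ are i.i.d.\ with density $p_\theta>0$ relative to a $\sigma$-finite measure. Write $\ell_\theta=\log p_\theta$, and let $D(\theta,\theta')=\E_\theta[\ell_\theta-\ell_{\theta'}]$ be the Kullback--Leibler divergence. The operators $\nabla_1$ and $\nabla_2$ act on its first and second arguments.

\begin{assumption}[Smooth Model]\label{ass_model}
For some $c>0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The map $\theta\mapsto\ell_\theta(x)$ is $C^3$ near $\Theta$. Its derivatives of orders one to three are bounded on $\Theta$ by a function $G(x)$ with $\sup_{\theta\in\Theta}\E_\theta[e^{cG}]<\infty$.
\item $\E_\theta[\nabla\ell_\theta]=0$, and $I(\theta)\equiv\mathrm{Var}_\theta(\nabla\ell_\theta)=-\E_\theta[\nabla^2\ell_\theta]$ is continuous and positive definite.
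\item $D$ is positive off the diagonal, extends to a $C^3$ function near $\Theta\times\Theta$, and satisfies
\begin{equation}\label{eq_twist}
|\nabla_1D(u,\theta)-\nabla_1D(u,\theta')|\ge c|\theta-\theta'|\qquad\text{for all }u,\theta,\theta'\in\Theta .
\end{equation}
\end{enumerate}
\end{assumption}

Only \eqref{eq_twist} goes beyond the usual conditions. It holds in a minimal exponential family when $\Theta$ is interior to the natural parameter space, because there $\nabla_1D(u,\theta)=I(u)(u-\theta)$. The same identity covers canonical generalized linear models with bounded, non-collinear covariates of known distribution. The condition is preserved by smooth changes of parameter. In particular, the assumption holds for the coin-flip experiment of \citet{Stoye2009} with success probabilities in $[a,1-a]^2$, where $0<a<1/2$. It excludes partially identified models.

The DM chooses whether to treat. The gain from treating is the \emph{welfare contrast} $\tau(\theta)$, where $\tau\in C^\infty(\R^d)$. The \emph{indifference set} is $\Theta_0=\{\theta\in\Theta:\tau(\theta)=0\}$.

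\begin{definition}[Regular Contrast]
The contrast $\tau$ is regular if $\Theta_0$ is nonempty, $\nabla\tau\ne0$ on $\Theta_0$, and $\Theta_0$ is the closure of $\Theta_0\cap\inter\Theta$.
\end{definition}

Let $\sigma(\theta)^2=\nabla\tau(\theta)^\top I(\theta)^{-1}\nabla\tau(\theta)$ be the efficient variance for estimating $\tau$, and let $\bar\sigma=\max_{\Theta_0}\sigma$. The \emph{hardest states} are $\Theta_H=\{\theta\in\Theta_0:\sigma(\theta)=\bar\sigma\}$.

\subsection{Ex Ante Decisions}

A rule $\delta$ maps $z$ to a treatment probability. Its regret and the minimax value are
\[
R_n(\delta,\theta)=\tau(\theta)\big(\1\{\tau(\theta)>0\}-\E_\theta[\delta(z)]\big),\qquad
V_n=\min_\delta\max_{\theta\in\Theta}R_n(\delta,\theta).
\]
Thus regret is $|\tau(\theta)|$ times the probability of choosing the inferior action. A \emph{minimax regret rule} attains $V_n$ exactly. A \emph{worst-case state} of a rule maximizes its regret. A prior $\pi$ is \emph{least favorable} if its Bayes regret $\min_\delta\int R_n(\delta,\theta)\,d\pi$ equals $V_n$.

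Following \citet{Hajek1972}, we define the \emph{local regret} of a sequence of rules $\delta=(\delta_n)$ by
\[
L(\delta,\theta)=\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \sqrt n\max_{\theta'\in B(\theta,r)\cap\Theta}R_n(\delta_n,\theta').
\]
All constants below are expressed through the function
\[
g(b)=\max_{s\ge0}\,s\,\Phi(b-s),
\]
where $\Phi$ is the standard normal distribution function. It is continuous, strictly increasing and unbounded, with $g(0)\approx0.170$ and $g(1.645)\approx0.837$.

\subsection{Interim Decisions}

Let $\hat\theta$ maximize the likelihood over $\Theta$, and put
\[
\hat\tau=\tau(\hat\theta)+\nabla\tau(\hat\theta)^\top I(\hat\theta)^{-1}\frac1n\sum_{i=1}^n\nabla\ell_{\hat\theta}(x_i),\qquad \hat\sigma=\sigma(\hat\theta).
\]
The second term of $\hat\tau$ vanishes when $\hat\theta$ is interior. The evidence is \emph{$b$-significant} for treatment if $\sqrt n\hat\tau>b\hat\sigma$, and for no treatment if $\sqrt n\hat\tau<-b\hat\sigma$. The \emph{as-if rule} is $\1\{\hat\tau>0\}$. It selects the action with the smaller maximum regret over a confidence interval centered at $\hat\tau$, as in Section~7 of \citet{LP2026}.

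The following benchmark is essentially due to \citet{HP2009}. Appendix~\ref{app_prelim} proves the uniform version that we need.

\begin{fact}\label{fact_local}
Suppose Assumption~\ref{ass_model} holds and $\tau$ is regular. Every sequence of rules satisfies
\[
L(\delta,\theta)\ge L^*(\theta)\equiv g(0)\,\sigma(\theta)\,\1\{\theta\in\Theta_0\},
\]
and the as-if rule attains equality at every $\theta$. Moreover, $\sqrt nV_n\to g(0)\bar\sigma$.
\end{fact}

A sequence of rules is \emph{locally asymptotically minimax} at $\theta$ if $L(\delta,\theta)=L^*(\theta)$.

\section{Least Favorable Posteriors}\label{sec_beliefs}

\subsection{Preliminaries}

Minimax regret rules and least favorable priors exist, and any pair of them is a saddle point (Appendix~\ref{app_prelim}). The rule therefore follows the sign of the posterior mean of $\tau$, and the prior is concentrated on worst-case states of the rule. The diagnostic of \citet{LP2026} asks whether this posterior is reasonable. A weak requirement is \emph{consistency} at $\theta$: under $\theta$, the posterior probability of each neighborhood of $\theta$ should converge to one in probability.

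\subsection{Inconsistency}

\begin{theorem}\label{thm_beliefs}
Suppose Assumption~\ref{ass_model} holds and $\tau$ is regular. There is a constant $C$ such that, for every $n\ge2$, every least favorable prior $\pi_n^*$ and every $r>0$,
\[
\int_\Theta|\tau(\theta)|\;\E_\theta\big[\pi_n^*\big(B(\theta,r)\mid z\big)\big]\,d\theta\ \le\ C\left(r+\sqrt{\frac{\log n}{n}}\right).
\]
In particular, for any sequence of least favorable priors, the set of states at which the posterior is consistent has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app_beliefs}.
\end{proof}

\subsection{Discussion}

The theorem does not follow from the observation that least favorable priors put little mass away from the hardest states. Any mass of order $e^{-o(n)}$ near the truth would be enough for consistency.

The argument instead uses the equilibrium condition. Nature uses a state only if the rule errs there with probability at least of order $n^{-1/2}$. Data from that state must then be explained almost as well by a second state, at which the other action is optimal. Two distant explanations of the same data create a kink in the logarithm of the marginal likelihood. Its large-sample approximation has curvature bounded on one side, so such kinks are rare.

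\section{Minimax Regret Rules}\label{sec_actions}

\subsection{Preliminaries}

Poor beliefs need not produce poor actions, as the next example shows.

\begin{example}\label{ex_flat}
Let $x_i\sim N(\theta,I_2)$, $\Theta=[-1,1]^2$ and $\tau(\theta)=\theta_1e^{\theta_2}$. Consider the rule that treats when the first coordinate of the sample mean is positive. It has a pair of worst-case states $(\pm s,1)$ and is Bayes against the uniform prior on that pair. It is therefore a minimax regret rule. It is also locally asymptotically minimax at every state.
\end{example}

A general result on actions must therefore exclude some contrasts. We use the notion of ``almost every'' introduced by \citet{HSY1992}, in the following concrete form. Enumerate the balls $B_j=B(q_j,r_j)$, $j\ge1$, that have rational center and radius and satisfy $B(q_j,2r_j)\subset\inter\Theta$. Let $\psi_j$ be a smooth function that equals one on $B_j$ and is supported in $B(q_j,2r_j)$, and let $\psi_0\equiv1$. Fix any weights $a_j>0$ with $\sum_ja_j\|\psi_j\|_{C^k}<\infty$ for every $k$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]$.

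\begin{definition}[Almost Every Contrast]
A property holds for almost every contrast if, for every $\tau_0\in C^\infty(\R^d)$, it holds with probability one for $\tau=\tau_0+\sum_{j\ge0}a_j\xi_j\psi_j$.
\end{definition}

The perturbation is drawn once, does not depend on $n$, and is known to the DM. The weights may be arbitrarily small.

\subsection{Worst Cases along the Indifference Set}

\begin{theorem}\label{thm_actions}
Suppose Assumption~\ref{ass_model} holds and $d\ge2$. Almost every contrast either has no zero in $\Theta$, or is regular and has the following properties at every $\theta\in\Theta_0$.
\begin{enumerate}[label=(\roman*)]
\item For each $r>0$ and all large $n$, every least favorable prior gives positive probability to $B(\theta,r)$. Hence every minimax regret rule has a worst-case state in $B(\theta,r)$.
\item Every sequence $\delta^*$ of minimax regret rules has $L(\delta^*,\theta)=g(0)\bar\sigma$.
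\item Every such sequence has worst-case states $\theta_n\to\theta$ with the following property. Given that $\delta_n^*$ chooses the inferior action under $\theta_n$, the probability that the evidence is $b$-significant for the superior action is at least
\[
1-\frac{g(b)\,\sigma(\theta)}{g(0)\,\bar\sigma}-o(1),\qquad\text{for each } b\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app_actions}.
\end{proof}

\subsection{Discussion}

By part (ii), the local regret of an exact rule is $\bar\sigma/\sigma(\theta)$ times that of the as-if rule. This is the largest ratio compatible with being minimax. The as-if rule therefore has weakly lower local regret at every state, and strictly lower local regret on $\Theta_0\setminus\Theta_H$.

Part (iii) shows that the DM can see the problem at the interim stage. The bound is positive whenever
\begin{equation}\label{eq_bstar}
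b<b^*(\theta)\equiv g^{-1}\big(g(0)\bar\sigma/\sigma(\theta)\big).
\end{equation}
For $b=1.645$, it suffices that $\bar\sigma/\sigma(\theta)\ge5$.

The proof rests on the following observation. If a least favorable prior avoids a region, the rule is determined, up to ties, by the payoffs outside that region. Yet a rule with small regret must locate the indifference set inside the region. It can do so only by coincidence, as in Example~\ref{ex_flat}. The main difficulty is that ties may have positive probability when the data are discrete. Lemma~\ref{lem_ties} shows that they are too rare to matter.

\begin{remark}[Scope]
Theorem~\ref{thm_actions} uses H\'ajek's neighborhoods, and we do not show that $\theta_n$ lies within $O(n^{-1/2})$ of $\Theta_0$. For $b<b^*(\theta)$, the overruled evidence accounts for a non-vanishing share of the rule's maximum regret, but its unconditional probability could tend to zero. In the next section that probability has a positive limit.
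\end{remark}

\section{Application: A Scalar Normal Mean}\label{sec_scalar}

\subsection{Setup}

Let $x_i\sim N(\theta,1)$ with sample mean $\bar x$, and let $\Theta$ be an interval. A regular contrast has finitely many zeros $y_1<\dots<y_k$, and $\sigma(y_j)=|\tau'(y_j)|$. Several zeros arise, for instance, when a policy is worthwhile only for intermediate values of $\theta$. No genericity is needed here beyond uniqueness of the hardest state.

\subsection{Ex Ante Decision}

\begin{proposition}\label{prop_scalar}
In this model, suppose $\tau$ is regular and $\Theta_H=\{y_{j^*}\}$. For large $n$, the minimax regret rule is unique up to null sets. It switches actions at exactly $k$ cutoffs $t_{1,n}<\dots<t_{k,n}$ for $\bar x$, in the same order as the optimal action does, and
\[
\sqrt n\,(t_{j,n}-y_j)\ \to\ \sgn(j-j^*)\,b^*(y_j),
\]
with $b^*$ defined in \eqref{eq_bstar}.
\end{proposition}

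\begin{proof}
Given in Appendix~\ref{app_scalar}.
\end{proof}

\subsection{Interim Decision}

At every zero other than the hardest, minimax regret behaves like a hypothesis test with critical value $b^*(y_j)$. Its null hypothesis is the side of $y_j$ that faces the hardest state, whether or not treatment is beneficial on that side.

Take $\tau(\theta)=(1-\theta^2)e^\theta$ on $[-2,2]$. Then $\bar\sigma/\sigma(-1)=e^2$ and $b^*(-1)\approx2.31$. Near $\theta=-1$, the rule continues to treat until the evidence of harm reaches $2.31$ standard errors. At $\theta=-1-2/\sqrt n$, the probability that it treats despite $1.645$-significant evidence of harm converges to about $0.26$.

\section{A Dynamically Consistent Alternative}\label{sec_repair}

\subsection{Preliminaries}

Fact~\ref{fact_local} guarantees only that the as-if rule is minimax to first order. A DM who values the finite-sample guarantee may want more. Fix a prior $\pi_0$ with a continuous positive density on $\Theta$, and a weight $\varepsilon_n\in(0,1/2]$. Let $(\delta_n^\circ,\pi_n)$ be any saddle point of the game in which the DM chooses $\delta$, Nature chooses $\pi$, and the DM pays
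\begin{equation}\label{eq_game}
(1-\varepsilon_n)\int R_n(\delta,\theta)\,d\pi+\varepsilon_n\int R_n(\delta,\theta)\,d\pi_0 .
\end{equation}
The rule $\delta_n^\circ$ is Bayes against $\Pi_n=(1-\varepsilon_n)\pi_n+\varepsilon_n\pi_0$. It is thus a dynamically consistent minimax regret rule in the sense of \citet{LP2026}, with interim belief set $\{\Pi_n(\cdot\mid z)\}$.

\subsection{Ex Ante and Interim Guarantees}

\begin{theorem}\label{thm_repair}
Suppose Assumption~\ref{ass_model} holds, $\tau$ is regular, $\varepsilon_n\to0$, and $\log(1/\varepsilon_n)=o(\sqrt n)$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$, the maximum regret of $\delta^\circ_n$ is at most $V_n/(1-\varepsilon_n)$, and the Bayes regret of $\Pi_n$ is at least $(1-\varepsilon_n)V_n$.
\item The posterior $\Pi_n(\cdot\mid z)$ is consistent at every state. For each $\theta\in\inter\Theta\setminus\Theta_H$, there are $c,C>0$ such that
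\[
\E_\theta\big\|\Pi_n(\cdot\mid z)-\pi_0(\cdot\mid z)\big\|_{TV}\le Ce^{-c\sqrt n}.
\]
\item The sequence $\delta^\circ$ is locally asymptotically minimax at every $\theta\in\inter\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app_repair}.
\end{proof}

\subsection{Discussion}

One may take $\varepsilon_n=\exp(-\sqrt n/\log n)$. The prior $\Pi_n$ then comes within this relative error of being least favorable. It depends on the decision problem, but at interior states other than the hardest, its posterior merges with that of the fixed prior $\pi_0$.

Theorems~\ref{thm_beliefs} and~\ref{thm_actions} are thus results about exact optimization. At any interior state of indifference other than the hardest, the prior mass found in Theorem~\ref{thm_actions}(i) is at most $Ce^{-c\sqrt n}$ for small $r$ (Lemma~\ref{lem_decay}). This matters for numerical work, where approximate minimaxity is the natural target \citep[e.g.,][]{AF2025}. Two rules whose maximum regrets agree to within every negative power of $n$ can differ in local regret by the factor $\bar\sigma/\sigma(\theta)$.

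\section{Conclusion}\label{sec_conclusion}

In the smooth binary problems studied here, the interim failures found by \citet{LP2026} come from the exact minimax regret criterion itself. Its supporting beliefs are inconsistent at almost every state, and its rules generically forgo the benefit of precise data at easier states. A very small concession in maximum regret restores consistency and, at interior states, local optimality. We have not determined whether the scale $\sqrt n$ in Theorem~\ref{thm_repair} is the best possible, or whether Theorem~\ref{thm_actions} extends to partially identified models.

\appendix

\section{Proofs}

Throughout, $c$ and $C$ are positive constants whose values may change. They do not depend on $n$, on the rule, or on Nature's prior, and they are uniform over the states under consideration. Inequalities are asserted for all sufficiently large $n$.

\subsection{Preliminary Results and Proof of Fact~\ref{fact_local}}\label{app_prelim}

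The rules form a weak$^*$ compact convex subset of $L^\infty$. The priors on any compact subset of $\Theta$ form a weakly compact convex set. Regret is continuous in $\theta$ by Scheff\'e's lemma, so $\int R_n(\delta,\theta)\,d\pi$ is affine and continuous in each of $\delta$ and $\pi$. The minimax theorem \citep{Sion1958} gives a saddle point for the minimax regret game, for its restriction to a compact set of states, and for \eqref{eq_game}. Any pair of optimal strategies is a saddle point. Since $R_n\le|\tau|$, every least favorable prior is concentrated on $\{|\tau|\ge V_n\}$.

The next three lemmas are standard likelihood theory. For a true state $\theta$, write
\[
\Lambda(\theta')=\sum_{i}(\ell_{\theta'}-\ell_\theta)(x_i),\qquad S=n^{-1/2}\sum_i\nabla\ell_\theta(x_i),\qquad \eta=C_0\sqrt{\frac{\log n}{n}},
\]
where $C_0$ is a large constant with $C_0^2\ge d+3$.

\begin{lemma}\label{lem_lik}
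We have $P_\theta(|S|>t)\le Ce^{-ct}$ for all $t\ge0$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item On an event $F_\theta$ of probability at least $1-1/n$, for all $\theta',\theta''\in\Theta$,
\[
\Big|\tfrac1n\big(\Lambda(\theta')-\Lambda(\theta'')\big)+D(\theta,\theta')-D(\theta,\theta'')\Big|\le\eta|\theta'-\theta''|.
\]
\item On an event $H_\theta$ of probability at least $1-Ce^{-cn}$, we have $n^{-1}\sum_iG(x_i)\le C$ and, whenever $\theta+h/\sqrt n\in\Theta$,
\[
-|S||h|-C|h|^2\le\Lambda(\theta+h/\sqrt n)\le|S||h|-c|h|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Bernstein's inequality gives the bound on $S$. It also gives $n^{-1}\sum_iG(x_i)\le C$ outside an event of probability $Ce^{-cn}$, in which case the averaged first and second derivatives of $\ell$ are $C$-Lipschitz. Applying Bernstein's inequality on a net of mesh $cy$, we obtain, for $k\in\{1,2\}$ and $0<y\le1$,
\begin{equation}\label{eq_ulln}
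P_\theta\Big(\sup_{\theta'\in\Theta}\Big|\tfrac1n\sum_i\nabla^k\ell_{\theta'}(x_i)-\E_\theta\nabla^k\ell_{\theta'}\Big|>y\Big)\le Cy^{-d}e^{-cny^2}.
\end{equation}
For (a), take $k=1$ and $y=\eta$, and integrate along the segment from $\theta''$ to $\theta'$.

The lower bound in (b) is Taylor's theorem. For the upper bound, \eqref{eq_ulln} with $k=2$ and a small fixed $y$ makes the averaged Hessian uniformly negative definite on $B(\theta,r_0)\cap\Theta$, for a fixed $r_0>0$. Taylor's theorem gives the bound on that ball. Outside it, $D(\theta,\cdot)\ge c$. Then \eqref{eq_ulln} with $k=1$ and a small fixed $y$ gives $\Lambda\le-cn$, and $|h|^2\le Cn$.
\end{proof}

Call an estimator $\tilde\tau$ \emph{efficient on} a compact set $N\subseteq\Theta$ if two conditions hold. First,
\[
P_\theta\big(\sqrt n|\tilde\tau-\tau(\theta)|\ge t\big)\le Ce^{-ct}+Ce^{-c\sqrt n}\qquad(\theta\in N,\ t\ge0).
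\]
Second, whenever $\theta_n\to\theta$ in $N$, the law of $\sqrt n(\tilde\tau-\tau(\theta_n))$ under $\theta_n$ converges to the centered normal law with variance $\sigma(\theta)^2$.

\begin{lemma}\label{lem_eff}
There are $c_1>0$ and $C_1\ge1$ with $\E_\theta\exp(c_1\sqrt n|\hat\theta-\theta|)\le C_1$. The estimator $\hat\tau$ is efficient on $\Theta$. The posterior mean of $\tau$ under $\pi_0$ is efficient on each compact subset of $\inter\Theta$.
\end{lemma}

\begin{proof}
Since $\Lambda(\hat\theta)\ge0$, we have $\sqrt n|\hat\theta-\theta|\le C|S|$ on $H_\theta$. The same quantity is always at most $C\sqrt n$. This proves the first claim.

On $H_\theta$ we also have $\sqrt n|\hat\tau-\tau(\theta)|\le C|S|$, which gives the tail bound. By \eqref{eq_ulln},
\[
n^{-1/2}\sum_i\nabla\ell_{\hat\theta}(x_i)=S-I(\theta)\sqrt n(\hat\theta-\theta)+o_p(1)
\]
uniformly in $\theta$. Hence $\sqrt n(\hat\tau-\tau(\theta))=\nabla\tau(\theta)^\top I(\theta)^{-1}S+o_p(1)$, and Lyapunov's central limit theorem applies.

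For the posterior, put $h=\sqrt n(\theta'-\theta)$. By convexity, $\Theta\cap B(\theta,n^{-1/2})$ has volume at least $cn^{-d/2}$. Integrating over it gives, for every $\theta\in\Theta$,
\begin{equation}\label{eq_denom}
\int e^{\Lambda}\,d\pi_0\ge c\,n^{-d/2}e^{-|S|}\qquad\text{on }H_\theta .
\end{equation}
For $|h|>C(1+|S|)$ we have $\Lambda\le-c|h|^2$ on $H_\theta$. If $C$ is large, this region contributes at most a constant multiple of $n^{-d/2}e^{-|S|}$ to $\int|h|e^\Lambda d\pi_0$. The posterior mean of $|h|$ is therefore at most $C(1+|S|)$, which gives the tail bound. Finally, $\Lambda=h^\top S-h^\top I(\theta)h/2+o_p(1)$ uniformly over bounded $h$, and Lemma~\ref{lem_lik}(b) controls the remaining $h$. Uniformly over compact subsets of the interior, the posterior mean of $\tau$ thus has the same expansion as $\hat\tau$.
\end{proof}

\begin{lemma}\label{lem_threshold}
Let $\tau$ be regular, let $\tilde\tau$ be efficient on $N$, and let $b\ge0$. Put $q_n(\theta)=P_\theta(\sgn\tau(\theta)\cdot\sqrt n\tilde\tau\le b\hat\sigma)$. Then $q_n(\theta)\le Ce^{-c\sqrt n|\tau(\theta)|}$ on $N$, and
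\[
\limsup_n\ \sup_{\theta\in N}\sqrt n|\tau(\theta)|\,q_n(\theta)\le g(b)\max_{\Theta_0\cap N}\sigma ,
\]
where the maximum over the empty set is zero.
\end{lemma}

\begin{proof}
The first bound follows from the tail condition, since $\tau$ and $\hat\sigma$ are bounded. For the second, take states $\theta_n$ along which the limit superior is attained. Pass to a subsequence on which $\theta_n\to\theta$, the sign of $\tau(\theta_n)$ is constant, and $\sqrt n|\tau(\theta_n)|\to s\in[0,\infty]$. If $s\in\{0,\infty\}$, the limit is zero by the first bound. Otherwise $\theta\in\Theta_0$, and the limit is $s\,\Phi(b-s/\sigma(\theta))\le g(b)\sigma(\theta)$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact_local}]
The upper bounds follow from Lemmas~\ref{lem_eff} and~\ref{lem_threshold} with $b=0$. For the lower bounds, let $\theta\in\Theta_0\cap\inter\Theta$ and $s>0$. Put $v=I(\theta)^{-1}\nabla\tau(\theta)/\sigma(\theta)$ and $\theta_\pm=\theta\pm sv/\sqrt n$. Then $\sqrt n\tau(\theta_\pm)\to\pm s\sigma(\theta)$. Also $\Lambda(\theta_\pm)=\pm s\,v^\top S-s^2/2+o_p(1)$, where $v^\top S$ is asymptotically standard normal.

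For any rule, the error probabilities at $\theta_+$ and $\theta_-$ sum to at least $\E_\theta\min\{e^{\Lambda(\theta_+)},e^{\Lambda(\theta_-)}\}$. By Fatou's lemma, this has limit inferior at least $2\Phi(-s)$. Maximizing over $s$ shows that $\sqrt n$ times the maximum regret on any neighborhood of $\theta$ has limit inferior at least $g(0)\sigma(\theta)$. Regularity of $\tau$ and continuity of $\sigma$ extend this to all of $\Theta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_beliefs}}\label{app_beliefs}

We first describe where the posterior of an arbitrary prior $\pi$ can concentrate. Partition $\Theta$ into at most $Cn^d$ Borel cells of diameter at most $1/n$, on each of which $\sgn\tau$ is constant. Discard the $\pi$-null cells, and choose a representative $\theta_j$ in each remaining cell $j$. The representatives may be chosen within any given set of $\pi$-probability one. Define
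\[
f_j(u)=-\tfrac1n\log\pi(\text{cell }j)+D(u,\theta_j),\qquad M(u)=\min_jf_j(u)
\]
for $u$ in a fixed closed $r_1$-neighborhood of $\Theta$. Some cell has probability at least $cn^{-d}$, so $|M|\le C$.

Call $j$ a \emph{candidate at} $u\in\Theta$ if
\[
f_j(u)\le f_k(u)+\eta|\theta_j-\theta_k|+\eta^2\qquad\text{for all }k .
\]
Any minimizer of $f_k(u)$ is a candidate at $u$.

\begin{lemma}\label{lem_cand}
On $F_u$, the cells that are not candidates at $u$ have total posterior probability at most $Cn^{-2}$.
\end{lemma}

\begin{proof}
On $F_u$, the function $\Lambda$ varies by at most $C$ within a cell. The log ratio of the posterior probabilities of cells $j$ and $k$ is therefore at most
\[
-n\big(f_j(u)-f_k(u)\big)+n\eta|\theta_j-\theta_k|+C .
\]
If $j$ is not a candidate, this is below $C-n\eta^2$ for some $k$. Cell $j$ then has posterior probability at most $Cn^{-d-3}$. Sum over the cells.
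\end{proof}

For $u\in\Theta$, let $W_h(u)$ be the diameter of the set
\[
\{\theta_j:\ j\text{ is a candidate at some }v\in B(u,h)\cap\Theta\}.
\]

\begin{lemma}\label{lem_spread}
For every prior and all $\eta\le h\le c$, we have $\int_\Theta W_h(u)\,du\le Ch$.
\end{lemma}

\begin{proof}
Let $\rho=Kh$, where $K\ge1$ is a constant chosen below, and require $\rho\le r_1/2$. An overline denotes the average of a function over the ball of radius $\rho$ about a point.

Fix $u\in\Theta$ and let $k$ minimize $f_k(u)$. Let $j$ be a candidate at some $v\in B(u,h)\cap\Theta$, and put $\Delta=|\theta_j-\theta_k|$ and $\varphi=f_j-f_k$. Smoothness of $D$ gives $|\nabla\varphi|\le C\Delta$, while \eqref{eq_twist} gives $|\nabla\varphi(u)|\ge c\Delta$. Since $\varphi(v)\le h\Delta+h^2$, we have $\varphi(u)\le Ch\Delta+h^2$. Now $M\le f_k+\min\{0,\varphi\}$, so for $|y|\le\rho$,
\[
M(u+y)\le M(u)+\nabla f_k(u)\cdot y+\min\{0,\nabla\varphi(u)\cdot y\}+Ch\Delta+C\rho^2 .
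\]
Averaging over $y$ gives
\[
\overline M(u)\le M(u)-c\rho\Delta+Ch\Delta+C\rho^2,
\]
with constants that do not depend on $K$. Choose $K$ so that $Ch\le c\rho/2$. As $j$ was arbitrary,
\[
c\rho\,W_h(u)\le\Psi(u)\equiv M(u)-\overline M(u)+C\rho^2 .
\]

The inequality $M\le f_k$ alone shows that $\Psi\ge0$ on the whole $(r_1/2)$-neighborhood of $\Theta$. Let $\zeta\ge0$ be a fixed smooth function supported in that neighborhood and equal to one on $\Theta$. Averaging is self-adjoint and $|\zeta-\overline\zeta|\le C\rho^2$. Hence
\[
\int_\Theta\Psi\le\int\zeta\Psi\le\int M\,(\zeta-\overline\zeta)+C\rho^2\le C\rho^2 .
\]
Dividing by $\rho$ proves the lemma.
\end{proof}

Now let $\pi=\pi_n^*$ and let $\delta^*$ be a minimax regret rule. Choose the representatives among the worst-case states of $\delta^*$. We claim that for each $j$, some candidate $i$ at $\theta_j$ has $\tau(\theta_i)\tau(\theta_j)<0$.

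By symmetry, suppose $\tau(\theta_j)>0$. Fact~\ref{fact_local} gives
\[
P_{\theta_j}(\delta^*<1)\ge V_n/\tau(\theta_j)\ge cn^{-1/2}>1/n .
\]
Since $\delta^*$ is Bayes, there is some $z\in F_{\theta_j}$ at which the posterior mean of $\tau$ is nonpositive. We have $V_n\le|\tau|\le C$ with prior probability one, so the posterior probability of $\{\tau<0\}$ at this $z$ is at least $cn^{-1/2}$. The claim follows from Lemma~\ref{lem_cand}. Because $\tau$ is Lipschitz, it gives $|\tau(\theta_j)|\le C|\theta_i-\theta_j|$.

Put $h=r+\eta$. We may assume that $n$ is large and $h\le c$, since otherwise the bound in the theorem is trivial. Fix $u\in\Theta$. If no candidate at $u$ has its representative in $B(u,h)$, then no candidate cell meets $B(u,r)$. In that case $\E_u[\pi(B(u,r)\mid z)]\le C/n$. Otherwise, let $j$ be such a candidate and let $i$ be as in the claim. Both $\theta_i$ and $\theta_j$ belong to the set that defines $W_h(u)$, so
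\[
|\tau(u)|\le|\tau(\theta_j)|+Ch\le CW_h(u)+Ch .
\]
In both cases, $|\tau(u)|\,\E_u[\pi(B(u,r)\mid z)]\le CW_h(u)+Ch$. Integrating and applying Lemma~\ref{lem_spread} gives the bound.

Finally, let $A$ be the set of states at which the posterior is consistent. Fatou's lemma gives $\int_A|\tau|\le Cr$ for every $r>0$. Since $\Theta_0$ is a null set, so is $A$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm_actions}}\label{app_actions}

We begin by showing that ties are rare.

\begin{lemma}\label{lem_ties}
Fix a smooth contrast $\tau$ and a number $\kappa>0$. For every prior $\pi$ concentrated on $\{|\tau|\ge\kappa/\sqrt n\}$,
\[
\int_\Theta P_u\big(\E_\pi[\tau\mid z]=0\big)\,du\le Cn^{-1/13}.
\]
\end{lemma}

\begin{proof}
Use the construction of Appendix~\ref{app_beliefs}, with representatives in $\{|\tau|\ge\kappa/\sqrt n\}$. Call a cell positive or negative according to the sign of $\tau$. Call $u$ \emph{ambiguous} if it has candidates of both signs. At a tie, each sign has posterior probability at least $cn^{-1/2}$. By Lemma~\ref{lem_cand}, a tie has $P_u$-probability at most $1/n$ unless $u$ is ambiguous. It remains to bound the volume of the ambiguous states.

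Put $\lambda=n^{1/13}$ and $h=n^{-1/3}$. Let $A$ be the set of ambiguous $u$ with $W_\eta(u)\le\lambda\eta$ and $W_h(u)\le\lambda h$. By Lemma~\ref{lem_spread} and Markov's inequality, the other ambiguous states have volume at most $C/\lambda$. If $j$ is a candidate at $u\in A$, comparison with a minimizer of $f_k(u)$ gives
\begin{equation}\label{eq_near}
f_j(u)\le M(u)+2\lambda\eta^2 .
\end{equation}

Tile $\R^d$ by cubes of diameter $h$, and let $Q$ be a cube that meets $A$. Fix $u_0\in A\cap Q$ and a candidate $k$ at $u_0$. Every candidate at a point of $Q\cap\Theta$ has its representative within $\lambda h$ of $\theta_k$. By \eqref{eq_twist} and continuity, the Jacobian $J$ of $\theta\mapsto\nabla_1D(u_0,\theta)$ at $\theta_k$ has a bounded inverse. Let $e$ solve $J^\top e=\nabla\tau(\theta_k)$, so that $|e|\le C$.

Let $i$ be a positive candidate and $j$ a negative candidate, at any two points of $Q\cap\Theta$. For every $v\in Q\cap\Theta$, Taylor's theorem gives
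\begin{align}
e\cdot\nabla(f_i-f_j)(v)&=\nabla\tau(\theta_k)\cdot(\theta_i-\theta_j)+O(\lambda^2h^2)\nonumber\\
&=\tau(\theta_i)-\tau(\theta_j)+O(\lambda^2h^2)\ \ge\ \kappa/\sqrt n .\label{eq_slope}
\end{align}
The last step uses $\lambda^2h^2=n^{-20/39}=o(n^{-1/2})$. Since $u_0$ is ambiguous, this also shows that $e\ne0$.

Suppose $u$ and $u+se$ both lie in $A\cap Q$, with $s>0$. Take a negative candidate $j$ at $u$ and a positive candidate $i$ at $u+se$. By \eqref{eq_near},
\[
(f_i-f_j)(u)\ge-2\lambda\eta^2,\qquad(f_i-f_j)(u+se)\le2\lambda\eta^2 .
\]
Integrating \eqref{eq_slope} along the segment gives $s\le4\lambda\eta^2\sqrt n/\kappa$. Every line parallel to $e$ therefore meets $A\cap Q$ within a segment of length $C\lambda\eta^2\sqrt n$. By Fubini's theorem, $A\cap Q$ has volume at most $Ch^{d-1}\lambda\eta^2\sqrt n$. At most $Ch^{-d}$ cubes meet $\Theta$, so the volume of $A$ is at most
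\[
C\lambda\eta^2\sqrt n/h\le Cn^{-7/78}\log n\le Cn^{-1/13}.\qedhere
\]
\end{proof}

\paragraph{Step 1: Regularity.}
Condition on every coefficient except $\xi_0$, so that $\tau$ is a fixed smooth function plus a uniformly distributed constant. By Sard's theorem, almost surely $\nabla\tau\ne0$ on $\Theta_0$.

Suppose some $\theta\in\Theta_0$ is not in the closure of $\Theta_0\cap\inter\Theta$. For small $r$, the contrast then has constant sign on the convex set $B(\theta,r)\cap\inter\Theta$. Hence $0$ is a local extreme value of $\tau$ on $\Theta$. A function has only countably many local extreme values, since each is its extremum over the intersection of $\Theta$ with a rational ball. This event therefore has probability zero. Almost surely, $\tau$ has no zero in $\Theta$ or is regular.

\paragraph{Step 2: Deleting a region.}
Fix a rational $\kappa>0$ and an open ball $U$ with rational center and radius whose closure lies in $\inter\Theta$. Fix a set $\mathcal J$ of $m=13d+1$ indices such that the balls $B(q_j,2r_j)$, $j\in\mathcal J$, are disjoint and contained in $U$. Condition on the coefficients outside $\mathcal J$; constants may now depend on them and on $(\kappa,U,\mathcal J)$. The contrast has the form
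\[
\tau_t=\tau^U+\sum_{j\in\mathcal J}a_jt_j\psi_j,\qquad t\text{ uniform on }[-1,1]^m .
\]
Let $V_n(t)$ be its minimax value. Let $V_n^U$ and $\pi_n^U$ be the value and a least favorable prior of the problem with state space $\Theta\setminus U$. Neither depends on $t$, because $\tau_t=\tau^U$ outside $U$. In that problem, the rule $\1\{\tau^U(\hat\theta)>0\}$ has regret at most $\E_\theta|\tau^U(\hat\theta)-\tau^U(\theta)|$. Hence $V_n^U\le C/\sqrt n$ by Lemma~\ref{lem_eff}. Define
\[
T_n=\big\{t:\ V_n(t)=V_n^U\ge\kappa/\sqrt n,\ \text{ and $\tau_t$ has a zero in $B_j$ for each $j\in\mathcal J$}\big\}.
\]

\paragraph{Step 3: The set $T_n$ is small.}
Let $t,t'\in T_n$, and let $\delta,\delta'$ be minimax regret rules for $\tau_t,\tau_{t'}$. Both have regret at most $V_n^U$ on $\Theta\setminus U$, so both are Bayes against $\pi_n^U$ for the contrast $\tau^U$. They therefore agree almost everywhere outside the event of a tie. The prior $\pi_n^U$ is concentrated on $\{|\tau^U|\ge\kappa/\sqrt n\}$, so Lemma~\ref{lem_ties} gives
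\begin{equation}\label{eq_agree}
\int_\Theta\big|\E_u[\delta]-\E_u[\delta']\big|\,du\le Cn^{-1/13}.
\end{equation}

Fix $j\in\mathcal J$ with $t_j\neq t_j'$. By symmetry, suppose $\Delta\equiv a_j(t_j-t_j')>0$. On $B_j$ we have $\tau_t-\tau_{t'}=\Delta$. The average $(\tau_t+\tau_{t'})/2$ is negative at a zero of $\tau_t$ in $B_j$ and positive at a zero of $\tau_{t'}$ in $B_j$. It therefore vanishes somewhere in $B_j$. Since it is Lipschitz, there is a subset of $B_j$ of volume at least $c\Delta^d$ on which
\[
\tau_t\ge\Delta/4\qquad\text{and}\qquad\tau_{t'}\le-\Delta/4 .
\]
If $\Delta\ge16V_n^U$, the regret bounds force $\E_u[\delta]\ge3/4$ and $\E_u[\delta']\le1/4$ on this subset. Then \eqref{eq_agree} gives $\Delta\le Cn^{-1/(13d)}$. If $\Delta<16V_n^U$, the same bound holds because $V_n^U\le C/\sqrt n$.

Thus $T_n$ lies in a cube of side $Cn^{-1/(13d)}$ and has probability at most $Cn^{-1-1/(13d)}$. By the Borel--Cantelli lemma, almost surely $t\in T_n$ for only finitely many $n$. Minimax values are continuous in $\tau$ under the supremum norm, so these events are jointly measurable in all the coefficients. Fubini's theorem removes the conditioning. With probability one, the conclusion holds simultaneously for the countably many triples $(\kappa,U,\mathcal J)$.

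\paragraph{Step 4: Conclusion.}
Fix a regular realization $\tau$ for which the conclusion of Step~3 holds. Let $\theta\in\Theta_0$ and $r>0$. By regularity, some ball $U\subset B(\theta,r)$ as in Step~2 contains a zero of $\tau$. Since $d\ge2$ and $\nabla\tau\ne0$ at that zero, $U$ contains infinitely many zeros. Choose $m$ of them, and choose $\mathcal J$ so that each $B_j$ contains one. Choose a rational $\kappa\in(0,g(0)\bar\sigma)$.

For large $n$, Fact~\ref{fact_local} gives $V_n\ge\kappa/\sqrt n$, and Step~3 then gives $V_n>V_n^U$. A prior with $\pi(U)=0$ has Bayes regret at most $V_n^U$, so it is not least favorable. This proves (i). Part (ii) follows because $\sqrt nV_n\to g(0)\bar\sigma$.

For (iii), let $\theta_n$ be a worst-case state of $\delta_n^*$ nearest to $\theta$. Then $\theta_n\to\theta$ by (i). Under $\theta_n$, the rule errs with probability $V_n/|\tau(\theta_n)|$. Apply Lemma~\ref{lem_threshold} to $\hat\tau$ on arbitrarily small neighborhoods of $\theta$. The probability that the evidence is not $b$-significant for the superior action is at most
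\[
\frac{g(b)\sigma(\theta)+o(1)}{\sqrt n\,|\tau(\theta_n)|}.
\]
Dividing by the probability of error proves (iii). \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop_scalar}}\label{app_scalar}

We use the variation diminishing property of the exponential kernel \citep{Karlin1968}. If $\nu$ is a nonzero finite signed measure with compact support and at most $m$ sign changes, then $x\mapsto\int e^{\theta x}d\nu(\theta)$ has at most $m$ sign changes.

Let $\pi$ be least favorable, and put
\[
F(x)=\int\tau(\theta)\,e^{n\theta x-n\theta^2/2}\,d\pi(\theta).
\]
This function is analytic. It is not identically zero, since $|\tau|\ge V_n>0$ with $\pi$-probability one and Laplace transforms are injective. Every minimax regret rule therefore equals $\1\{F(\bar x)>0\}$ almost everywhere. The function $F$ has at most $k$ sign changes.

Since $V_n\le C/\sqrt n$, there is a constant $K>2$ such that the error probability is at most $1/4$ at each state $y_j\pm K/\sqrt n$. The sample mean lies within $2/\sqrt n$ of the state with probability above $1/2$. Hence $F$ takes the sign of $\tau(y_j\pm K/\sqrt n)$ somewhere within $2/\sqrt n$ of that state. It follows that $F$ has exactly $k$ sign changes $t_{j,n}$, correctly oriented, with $|t_{j,n}-y_j|\le(K+2)/\sqrt n$.

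The measure $\tau\,d\pi$ must then have $k$ sign changes as well. Each of the $k+1$ intervals into which the zeros divide $\Theta$ thus has positive prior probability and contains a worst-case state.

Pass to a subsequence on which $\sqrt n(t_{j,n}-y_j)\to b_j$ for each $j$, and write $\sigma_j=\sigma(y_j)$. At $y_j\pm s/\sqrt n$, the product of $\sqrt n$ and regret converges to $\sigma_js\,\Phi(\pm b_j-s)$, uniformly over bounded $s\ge0$. By the normal tail bound, this product is uniformly small at states whose distance from the zeros is a large multiple of $n^{-1/2}$. Since each interval contains a worst-case state, Fact~\ref{fact_local} gives
\begin{equation}\label{eq_chain}
\max\{\sigma_j\,g(b_j),\ \sigma_{j+1}\,g(-b_{j+1})\}=\bar\sigma g(0),\qquad j=0,\dots,k,
\end{equation}
where terms with index $0$ or $k+1$ are omitted.

These equations give $g(\pm b_{j^*})\le g(0)$, so $b_{j^*}=0$. If $k>j^*$, the last equation gives $b_k=b^*(y_k)>0$. Then $\sigma_kg(-b_k)<\bar\sigma g(0)$, so the preceding equation gives $b_{k-1}=b^*(y_{k-1})$. Continuing downward, $b_j=b^*(y_j)$ for all $j>j^*$. The same argument, started from the first equation in \eqref{eq_chain}, gives $b_j=-b^*(y_j)$ for $j<j^*$. These limits do not depend on the subsequence. \hfill$\blacksquare$

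\subsection{Proof of Theorem~\ref{thm_repair}}\label{app_repair}

The key step bounds the mass that Nature places near a state that is not among the hardest. The bound is uniform in the weight on $\pi_0$. The case of zero weight covers least favorable priors.

\begin{lemma}\label{lem_decay}
Let $\tau$ be regular and let $\theta^\dagger\in\inter\Theta\setminus\Theta_H$. There are $r,c_2>0$ such that, for all large $n$, every saddle point $(\delta,\pi)$ of \eqref{eq_game} with weight $\varepsilon_n\in[0,1/2]$ satisfies
\[
\pi\big(B(\theta^\dagger,2r)\big)\le Ce^{-c_2\sqrt n}.
\]
\end{lemma}

\begin{proof}
Choose $r$ so that $N=B(\theta^\dagger,3r)$ lies in $\inter\Theta\setminus\Theta_H$. Let $\delta^0$ be a Bayes rule for $\pi_0$. Let $\omega(z,\theta)$ and $\omega^0(z,\theta)$ be the probabilities that $\delta$ and $\delta^0$ assign, given $z$, to the action that is inferior at $\theta$.

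For almost every $z$, the integral of $|\tau(\theta)|(\omega-\omega^0)\prod_ip_\theta(x_i)$ is nonpositive against $(1-\varepsilon_n)\pi+\varepsilon_n\pi_0$, because $\delta$ is Bayes for that prior. It is nonnegative against $\pi_0$. It is therefore nonpositive against $\pi$. For every bounded measurable $\chi\ge0$, we obtain
\begin{equation}\label{eq_weighted}
\int|\tau(\theta)|\;\E_\theta\big[\chi(\hat\theta)\,(\omega-\omega^0)\big]\,d\pi(\theta)\le0 .
\end{equation}

Write $p=\E_\theta[\omega]$ and $q=\E_\theta[\omega^0]$. The prior $\pi$ is concentrated on worst-case states of $\delta$, where $|\tau(\theta)|\,p\ge V_n\ge c/\sqrt n$. Consider such a state in $N$. By Lemmas~\ref{lem_eff} and~\ref{lem_threshold} and Fact~\ref{fact_local}, the regret of $\delta^0$ on $N$ is at most $\beta V_n$ for a constant $\beta\in(0,1)$. Hence $q\le\beta p$. With $s=\sqrt n|\tau(\theta)|$, we also have $q\le Ce^{-cs}$ and $p\ge c/s$. Hence $q\le C_2p^3$ for a constant $C_2$. For $\gamma\in(0,1/2)$, these bounds combine to give
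\begin{equation}\label{eq_pq}
q^{1-\gamma}=q^{1-2\gamma}q^\gamma\le\beta^{1-2\gamma}C_2^\gamma\,p^{1+\gamma}.
\end{equation}

Put $X=c_1\sqrt n|\hat\theta-\theta|$, so that $\E_\theta[e^X]\le C_1$ by Lemma~\ref{lem_eff}. Take
\[
\chi(u)=\exp\big(\gamma c_1\sqrt n\,(3r-|u-\theta^\dagger|)_+\big),
\]
for which $e^{-\gamma X}\le\chi(\hat\theta)/\chi(\theta)\le e^{\gamma X}$. H\"older's inequality gives
\[
\E_\theta[\omega^0e^{\gamma X}]\le C_1^\gamma q^{1-\gamma},\qquad
p^{1+\gamma}\le\E_\theta[\omega e^{-\gamma X}]\,\big(\E_\theta[\omega e^{X}]\big)^\gamma\le C_1^\gamma\,\E_\theta[\omega e^{-\gamma X}].
\]
By \eqref{eq_pq}, the integrand in \eqref{eq_weighted} at a worst-case state in $N$ is at least
\[
\chi(\theta)\,|\tau(\theta)|\,p^{1+\gamma}\,\Big(C_1^{-\gamma}-\beta^{1-2\gamma}(C_1C_2)^\gamma\Big).
\]
The last factor tends to $1-\beta$ as $\gamma\downarrow0$. Fix $\gamma$ so that it is positive. Both $|\tau(\theta)|\,p$ and $p$ are at least $c/\sqrt n$, so the integrand is at least $c\chi(\theta)/n$.

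Outside $N$ we have $\chi(\theta)=1$, and the integrand is at least $-C$. Thus \eqref{eq_weighted} gives $\int_N\chi\,d\pi\le Cn$. The lemma follows because $\chi\ge e^{\gamma c_1r\sqrt n}$ on $B(\theta^\dagger,2r)$.
\end{proof}

\paragraph{Part (i).}
The value of the game \eqref{eq_game} equals the Bayes regret of $\Pi_n$. It is at most $V_n$, since the DM can play a minimax regret rule. It is at least $(1-\varepsilon_n)\max_\theta R_n(\delta_n^\circ,\theta)$, which is at least $(1-\varepsilon_n)V_n$. Both claims follow.

\paragraph{Part (ii).}
Fix $r>0$. For a small constant $a>0$, let $H_\theta'=H_\theta\cap\{|S|\le a\sqrt n\}$. This event has probability at least $1-Ce^{-c\sqrt n}$. On it, Lemma~\ref{lem_lik}(b) and \eqref{eq_denom} give
\begin{equation}\label{eq_far}
\sup_{|\theta'-\theta|\ge r}e^{\Lambda(\theta')}\le e^{-cn},\qquad
\int e^\Lambda\,d\Pi_n\ge c\,\varepsilon_n\,n^{-d/2}e^{-a\sqrt n}.
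\end{equation}
The ratio of the two bounds tends to zero, which proves consistency at every $\theta$.

Now fix $\theta^\dagger\in\inter\Theta\setminus\Theta_H$, take $r$ and $c_2$ from Lemma~\ref{lem_decay}, and require $a\le c_2/4$. Let $\theta\in B(\theta^\dagger,r)$. The integral of $e^\Lambda$ against $\pi_n$ over $B(\theta^\dagger,2r)$ has expectation $\pi_n(B(\theta^\dagger,2r))$. By Markov's inequality, it is at most $e^{-c_2\sqrt n/2}$ outside an event of probability $Ce^{-c_2\sqrt n/2}$. On $H_\theta'$, the integral over the remaining states is at most $e^{-cn}$ by \eqref{eq_far}.

The posterior of $\Pi_n$ is a mixture of the posteriors of $\pi_n$ and $\pi_0$. Since $\log(1/\varepsilon_n)=o(\sqrt n)$, we conclude that
\begin{equation}\label{eq_merge}
\big\|\Pi_n(\cdot\mid z)-\pi_0(\cdot\mid z)\big\|_{TV}\le\frac{\int e^\Lambda\,d\pi_n}{\int e^\Lambda\,d\Pi_n}\le Ce^{-c\sqrt n}
\end{equation}
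with probability at least $1-Ce^{-c\sqrt n}$, uniformly over $\theta\in B(\theta^\dagger,r)$. Taking expectations completes (ii).

\paragraph{Part (iii).}
Let $\theta^\dagger\in\inter\Theta\setminus\Theta_H$. By \eqref{eq_merge} and Lemma~\ref{lem_eff}, the posterior mean of $\tau$ under $\Pi_n$ is efficient on $B(\theta^\dagger,r)$. The rule $\delta_n^\circ$ follows its sign. Lemma~\ref{lem_threshold} with $b=0$, applied on shrinking balls, gives $L(\delta^\circ,\theta^\dagger)\le L^*(\theta^\dagger)$. For $\theta^\dagger\in\Theta_H$, part (i) gives $L(\delta^\circ,\theta^\dagger)\le g(0)\bar\sigma=L^*(\theta^\dagger)$. Fact~\ref{fact_local} supplies the reverse inequalities. \hfill$\blacksquare$

\end{document}
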